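# On the Spectrum of Random Tournaments with Ranked Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the matrix $D$ of a tournament between $N$ ranked players, in which the better player wins each game independently with probability $p\ge 1/2$. For $p=1/2$, Sosoe and Smilansky showed that the bulk eigenvalues of $D$ are locally interlaced with those of its anti-symmetric part. We ask whether this survives when the ranking matters. For fixed $1/2<p<1$, we show that the rescaled eigenvalues of $D$ near any non-zero bulk energy converge to a determinantal process in a half-plane. It is the resonance process of Fyodorov and Khoruzhenko, with a parameter given by the odds of an upset. For $p\to1/2$, the limit is a sine process with independent exponential distances from the line $\Re z=-1/2$. It follows, for $p$ bounded away from $1$, that the expected number of gaps where interlacing fails is $o(N)$ if and only if $p\to1/2$.

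## 1. Introduction

This paper concerns the effect of a ranking of the players on the small-scale spectrum of a random tournament. Let $D$ be the $N\times N$ matrix with entries in $\{0,1\}$ such that $D_{ii}=0$, $D_{ji}=1-D_{ij}$ for $i\ne j$, and the entries above the diagonal are independent with
$$\mathbf P(D_{ij}=1)=p,\qquad i<j.$$
We allow $p=p_N$ to depend on $N$, and always assume that $p_N\ge1/2$ and $\sup_Np_N<1$. Set
$$\gamma=2p-1,\qquad \sigma=\sqrt{1-\gamma^2},\qquad \theta=\gamma\sqrt N/\sigma .$$

The matrix $M=i(D-D^{\intercal})$ is Hermitian, and
$$i(2D+I)=M+i\,\mathbf 1\mathbf 1^*, \tag{1.1}$$
where $\mathbf 1=(1,\dots,1)^\intercal$. In particular, every eigenvalue $\lambda$ of $D$ has $\Re\lambda\ge-1/2$, as observed in [6]. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $M$. We call the gap $(\mu_j,\mu_{j+1})$ *occupied* if it contains $2\Im\lambda$ for some eigenvalue $\lambda$ of $D$, and *empty* otherwise.

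For $p=1/2$, Sosoe and Smilansky [19] proved that any fixed number of consecutive bulk gaps away from the origin are occupied with probability tending to $1$. The eigenvalues they find satisfy $\Re\lambda=-1/2+O(N^{-1+\epsilon})$. The mechanism is that the perturbation in (1.1) has norm $N$, far above the width $\sqrt N$ of the bulk. It therefore pushes the eigenvalues close to the zeros of $\langle\mathbf 1,(M-z)^{-1}\mathbf 1\rangle$, which interlace with the $\mu_j$.

Both orders of magnitude are the same when $p>1/2$, so one might expect the same conclusion. We show that it fails for every fixed $1/2<p<1$, and we identify what replaces it.

Fix an energy $E$ with $0<|E|<2$, and let $\rho=\rho(E)=\frac1{2\pi}\sqrt{4-E^2}$. We rescale the two spectra by
$$x_j=N\rho\Big(\frac{\mu_j}{\sigma\sqrt N}-E\Big),\qquad z(\lambda)=\frac{2\Im\lambda+i(2\Re\lambda+1)}{\sigma\sqrt N},\qquad \zeta(\lambda)=N\rho\,\big(z(\lambda)-E\big).$$
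Eigenvalues are counted with multiplicity, and point processes converge in the vague topology. The sine process has kernel $\sin\pi(x-y)/\pi(x-y)$.

**Theorem 1.** *Suppose that $p_N\to p\in(1/2,1)$, and let $0<|E|<2$. The point processes $\{x_j\}$ and $\{\zeta(\lambda)\}$ converge jointly in distribution. The first limit is the sine process. The second is the determinantal process on the upper half-plane $\mathbf C_+$ with kernel*
$$K_p(\zeta,\zeta')=4\pi\int_{\beta}^{\beta+1}u\,e^{2\pi iu(\zeta-\overline{\zeta'})}\,\mathrm du,\qquad \beta=\frac{(1-p)^2}{2p-1}, \tag{1.2}$$
*with respect to area measure. Jointly, the limits are the poles of the random meromorphic function $\mathcal F$ of Section 2 and the solutions of $\mathcal F(\zeta)=i(2p-1)$.*

Up to normalization, (1.2) is the kernel found by Fyodorov and Khoruzhenko [11] for a GUE matrix with an anti-Hermitian rank-one perturbation *comparable* to the width of the spectrum. It appears here because the mean of $M$ screens the much larger perturbation in (1.1). The effective coupling that remains is of order one and does not depend on $E$. In the language of scattering theory, the reflection amplitude is $(1-p)/p$, the odds of an upset.

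The second result covers every sequence $p_N\to1/2$, including the uniform tournament. Define
$$\ell_N=\frac{\theta}{\pi\rho N}\,\Re\coth\big(\theta(\pi\rho+iE/2)\big), \tag{1.3}$$
with the limiting value $\ell_N=1/N$ when $\theta=0$.

**Theorem 2.** *Suppose that $p_N\to1/2$, and let $0<|E|<2$.*

1. *The point process $\{(\Re\zeta(\lambda),\,(2\Re\lambda+1)/\ell_N)\}$ converges in distribution to the sine process, marked with independent exponential variables of mean $1$.*
2. *Fix $R>0$. With probability tending to $1$, each gap $(\mu_j,\mu_{j+1})$ with $|x_j|\le R$ contains $2\Im\lambda$ for exactly one eigenvalue $\lambda$ with $\Im\zeta(\lambda)\le R$.*

The eigenvalues thus begin to move away from the line when $p-1/2$ is of order $N^{-1/2}$. Interlacing persists well beyond this point.

**Theorem 3.** *Assume that $p_N\ge1/2$ and $\sup_Np_N<1$.*

1. *The expected number of empty gaps is $o(N)$ if and only if $p_N\to1/2$.*
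2. *Let $\lambda$ be a uniformly chosen eigenvalue of $D$. If $p=1/2$, then $N(2\Re\lambda+1)\Rightarrow\mathcal E$. If $p\in(1/2,1)$ is fixed, then*
$$\sqrt N\,(2\Re\lambda+1)\Rightarrow\frac{\sigma\,\mathcal E}{4\pi\rho(\mathcal X)\,\mathcal U}.$$
*Here $\mathcal E$ is exponential with mean $1$, $\mathcal X$ has density $\rho$, $\mathcal U$ is uniform on $[\beta,\beta+1]$, and the three are independent.*

Earlier spectral work on ranked tournaments concerns the Hermitian matrix $M$. Kunisky, Spielman and Yu [15] found the threshold at which it develops an outlier, and Mohar [17] studies its global spectral distribution. For anti-Hermitian rank-one perturbations of centered Wigner matrices, the location of the eigenvalues is analyzed in [8, 18]. Exact results for the Gaussian and circular ensembles, including the laws of the resonance widths, are surveyed in [12]. See also [10] for a description of the circular model by a random analytic function. The limiting processes above are therefore known. To our knowledge, it is new that they arise from tournaments, and no local limit law for the complex eigenvalues of $D$ has been published, even for $p=1/2$.

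We do not treat the energy $E=0$, the edges $E=\pm2$, or the regime $p_N\to1$. The last would be particularly interesting, since $\beta=0$ in (1.2) is the kernel of a truncated unitary matrix.

### 1.1 Organization of the paper

In Section 2 we construct $\mathcal F$ from the circular unitary ensemble and compute the law of its level sets. Section 3 expresses the eigenvalues of $D$ as a level set of a function $f_N$, and states our main estimate, Proposition 3.1, that $f_N$ converges to $\mathcal F$. The theorems are deduced in Sections 4 and 5. Section 6 contains the local law we need. Proposition 3.1 is proved in Section 7 from three lemmas, whose proofs occupy Sections 8 and 9.

We rely on two substantial results from the literature: the self-consistent equation of He, Knowles and Rosenthal [14], and the fixed energy universality theorem of Landon, Sosoe and Yau [16]. Each is stated where it is used.

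## 2. The circular unitary model

### 2.1 Random Herglotz functions

A Herglotz function is a holomorphic function on $\mathbf C_+$ with non-negative imaginary part. It has a unique representation
$$f(\zeta)=\alpha+\alpha'\zeta+\frac1\pi\int\Big(\frac1{x-\zeta}-\frac x{1+x^2}\Big)\nu_f(\mathrm dx), \tag{2.1}$$
with $\alpha\in\mathbf R$, $\alpha'\ge0$ and $\nu_f$ a positive measure. We use the topology of locally uniform convergence. The map $f\mapsto\nu_f$ is vaguely continuous, and the sets $\{f:|f(iY)|\le C\}$ are compact.

Call a sequence of random Herglotz functions *normalized* if, for every $\epsilon>0$,
$$\lim_{Y\to\infty}\limsup_{n\to\infty}\mathbf P\big(|f_n(iY)-i|>\epsilon\big)=0. \tag{2.2}$$
The following is a version of a criterion of Aizenman and Warzel [1].

**Lemma 2.1.** *Let $f_n$ be normalized, with $\nu_{f_n}\Rightarrow\nu$. Then $f_n\Rightarrow f$, where $f$ is the measurable function of $\nu$ characterized by $\nu_f=\nu$ and $f(iY)\to i$ in probability as $Y\to\infty$. If the measures of two normalized sequences converge jointly, so do the functions.*

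*Proof.* By (2.2), the sequence is tight. Any limit point $f$ has $\nu_f$ distributed as $\nu$, and satisfies $f(iY)\to i$ in probability. Hence $\alpha'=\lim f(iY)/iY=0$. Moreover, $\alpha$ is the limit in probability of $i$ minus the integral term of (2.1) at $\zeta=iY$. This determines $f$ as a function of $\nu_f$, and proves both statements. $\square$

Let $\{\xi_j\}$ be the sine process, and let $\mathcal E_j$ be independent exponential variables of mean $1$, independent of it. We denote by $\mathcal F$ the function associated by Lemma 2.1 with
$$\nu=\sum_j\mathcal E_j\,\delta_{\xi_j}.$$
Its existence is shown in the next subsection. It extends meromorphically to $\mathbf C$ and takes real values only on $\mathbf R$. Between consecutive poles it increases from $-\infty$ to $+\infty$, with positive derivative.

### 2.2 The matrix model

Let $U$ be Haar distributed on $U(n)$, and put
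$$c_n(\zeta)=i\Big\langle\mathbf e_1,\frac{U+z}{U-z}\,\mathbf e_1\Big\rangle,\qquad z=e^{2\pi i\zeta/n}.$$
If $U$ has eigenvalues $e^{2\pi it_j/n}$ and unit eigenvectors $v_j$, then
$$c_n(\zeta)=\sum_j|v_j(1)|^2\cot\frac{\pi(t_j-\zeta)}n .$$
So $\nu_{c_n}$ has an atom of mass $n|v_j(1)|^2$ at each point of $t_j+n\mathbf Z$. These points converge to the sine process. The vector $(|v_j(1)|^2)_j$ is independent of them and uniform on the simplex. Therefore $\nu_{c_n}\Rightarrow\nu$.

Next, $c_n=i+2i\sum_{k\ge1}z^k(U^{-k})_{11}$. The terms are orthogonal in $L^2$, by invariance under $U\mapsto e^{i\vartheta}U$, and
$$\mathbf E|(U^k)_{11}|^2=\frac{n+\mathbf E|\operatorname{tr}U^k|^2}{n(n+1)}=\frac{n+\min(k,n)}{n(n+1)}\le\frac2n .$$
This gives $\mathbf E|c_n(iY)-i|^2\le1/Y$. By Lemma 2.1, $\mathcal F$ exists and $c_n\Rightarrow\mathcal F$.

For $r\in\mathbf C$, let $U_r=U\operatorname{diag}(r,1,\dots,1)$. The determinant formula for rank-one perturbations gives
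$$\det(U_r-z)=\det(U-z)\,\frac{c_n+i}{2i}\,(r-\mathcal B_n),\qquad \mathcal B_n=\frac{c_n-i}{c_n+i}. \tag{2.3}$$
Replacing $U$ by $U_{e^{i\vartheta}}$ preserves Haar measure and, by (2.3), multiplies $\mathcal B_n$ by $e^{-i\vartheta}$. In the limit we obtain
$$e^{i\vartheta}\mathcal B\overset{d}{=}\mathcal B\quad\text{for all }\vartheta\in\mathbf R,\qquad\text{where }\mathcal B=\frac{\mathcal F-i}{\mathcal F+i}. \tag{2.4}$$

### 2.3 Correlation functions in the bulk

**Lemma 2.2.** *For $1/2<p<1$, the solutions of $\mathcal F(\zeta)=i(2p-1)$ form a determinantal process with kernel $K_p$.*

*Proof.* The equation is equivalent to $\mathcal B=-r_0$, where $r_0=(1-p)/p$. By (2.4) we may consider $\mathcal B=r_0$ instead.

Let $Q$ be the upper left $n\times n$ corner of a Haar unitary matrix of size $n+1$. By [20], its eigenvalues have density proportional to $\prod_{j<l}|z_j-z_l|^2$ in the unit disc. The law of $Q$ is bi-unitarily invariant, and its singular values are $r,1,\dots,1$, with $r^2\sim\mathrm{Beta}(1,n)$. Its spectrum therefore has the law of the spectrum of $U_r$, with $r$ independent of $U$.

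Tilt this law by $r^{2k}=\prod_j|z_j|^{2k}$, where $k=\lfloor\beta n\rfloor$. The matrix $U$ remains Haar distributed and independent of $r$. Now $r^2\sim\mathrm{Beta}(k+1,n)$, so $r^2\to\beta/(1+\beta)=r_0^2$ in probability. The eigenvalues form a determinantal process with kernel
$$\frac1\pi\sum_{j=k}^{k+n-1}(j+1)\,(z\overline{z'})^j .$$
In the variable $\zeta$, this kernel converges locally uniformly to (1.2). On the other hand, by (2.3) the eigenvalues are the solutions of $\mathcal B_n=r$. By Hurwitz's theorem, these converge in distribution to the solutions of $\mathcal B=r_0$. $\square$

## 3. The perturbation equation

Let $T_{ij}=\operatorname{sgn}(j-i)$ and $\kappa=\theta/N=O(N^{-1/2})$. Then
$$H:=\frac M{\sigma\sqrt N}=A+X,\qquad A=i\kappa T,\qquad X=\frac{iW}{\sqrt N}.$$
Here $W$ is real and anti-symmetric. Its entries above the diagonal are independent, bounded and centered, with variance $1$.

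The resolvent of $A$ in the direction $\mathbf 1$ can be computed exactly. The matrices $T\pm\mathbf 1\mathbf 1^*$ are triangular, so
$$(s\mp1)^N=\det(s-T)\,\big(1\mp\langle\mathbf 1,(s-T)^{-1}\mathbf 1\rangle\big).$$
Adding the two identities recovers the known characteristic polynomial of $T$ [13]. The eigenvalues of $A$ are $\kappa\cot\frac{(2k-1)\pi}{2N}$, $1\le k\le N$. Writing $\langle R\rangle=N^{-1}\operatorname{tr}R$, we get
$$\langle|A|\rangle\le CN^{-1/2}\log N. \tag{3.1}$$
Dividing the two identities and taking $s=\omega/i\kappa$ gives
$$\phi(\omega):=\langle\mathbf 1,(A-\omega)^{-1}\mathbf 1\rangle=\frac i\kappa\tanh(\theta w),\qquad w=\frac1\kappa\operatorname{artanh}\frac{i\kappa}\omega=\frac i\omega+O(N^{-1}), \tag{3.2}$$
uniformly for $\omega$ in a compact subset of $\mathbf C_+$. When $\theta=0$, this and later formulas are read by continuity.

On such a compact set, $\Re w\ge c$ and $|w|\le C$. Thus $\Re\tanh(\theta w)$ and $|\tanh(\theta w)|$ are both comparable to $\min(\theta,1)$, and
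$$\frac{cN}{1+\theta}\le\Im\phi(\omega)\le|\phi(\omega)|\le\frac{CN}{1+\theta}. \tag{3.3}$$
The factor $1+\theta$ is the screening mentioned in the introduction.

Let $m_{sc}$ be the Stieltjes transform of the semicircle law, and set $\omega(z)=z+m_{sc}(z)=-1/m_{sc}(z)$. Write $m_0=m_{sc}(E+i0)=-E/2+i\pi\rho$ and $\phi_0=\phi(-1/m_0)$. Define
$$\mathbf q=\frac{\mathbf 1}{\sqrt{\Im\phi_0}},\qquad h=\frac{\Re\phi_0}{\Im\phi_0},\qquad \varepsilon=\frac{\sigma\sqrt N}{\Im\phi_0}.$$
By (3.2) and (3.3), $h$ is bounded, and
$$\varepsilon\to0\ \text{ if }p_N\to\tfrac12,\qquad (h,\varepsilon)\to(0,\,2p-1)\ \text{ if }p_N\to p>\tfrac12. \tag{3.4}$$

Let $G(z)=(H-z)^{-1}$, $m_N=\langle G\rangle$ and $F=\langle\mathbf q,G\mathbf q\rangle$. For $z=E+\zeta/N\rho$, put
$$f_N(\zeta)=F(z)-h,\qquad g_N(\zeta)=\frac{m_N(z)-\Re m_0}{\pi\rho}. \tag{3.5}$$
If $u_j$ are orthonormal eigenvectors of $H$, these Herglotz functions have measures
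$$\nu_{f_N}=\sum_jw_j\delta_{x_j},\qquad \nu_{g_N}=\sum_j\delta_{x_j},\qquad w_j=\pi\rho N|\langle\mathbf q,u_j\rangle|^2 .$$

The spectrum of $D$ is closed under conjugation. So by (1.1), the numbers $z(\lambda)$ are the eigenvalues of $H+i\varepsilon^{-1}\mathbf q\mathbf q^*$. Consequently
$$\prod_\lambda\big(\zeta(\lambda)-\zeta\big)=\frac i\varepsilon\,\big(f_N(\zeta)+h-i\varepsilon\big)\prod_j(x_j-\zeta). \tag{3.6}$$

**Proposition 3.1.** *Let $0<|E|<2$, $p_N\ge1/2$ and $\sup_Np_N<1$. Then*
$$\Big(f_N,\sum_j\delta_{x_j}\Big)\Rightarrow\Big(\mathcal F,\sum_j\delta_{\xi_j}\Big).$$

The proof is given in Section 7.

## 4. Proof of Theorems 1 and 2

By Skorokhod's theorem, we may assume that the convergence in Proposition 3.1 is almost sure. Each $\xi_j$ is then the limit of exactly one point $x_k$, whose weight $w_k$ tends to $\mathcal E_j>0$.

Subtract from $f_N$ its polar parts in a fixed interval whose endpoints are not poles of $\mathcal F$. The remaining Herglotz functions converge on $\mathbf C_+$, and by (2.1) they are locally uniformly bounded near the interior of the interval. By Vitali's theorem they converge there as well. Hence $f_N\to\mathcal F$ locally uniformly on $\mathbf C$ in the spherical metric. By (3.6), for large $N$ the points $\zeta(\lambda)$ in a given bounded set are exactly the solutions there of
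$$f_N(\zeta)=-h+i\varepsilon. \tag{4.1}$$

*Proof of Theorem 1.* By (3.4) and Hurwitz's theorem, the solutions of (4.1) converge to those of $\mathcal F=i(2p-1)$. Lemma 2.2 gives their law. $\square$

*Proof of Theorem 2.* It suffices to argue along subsequences on which $h$ has a limit $h_*$. Since $\varepsilon\to0$, the solutions of (4.1) converge to those of $\mathcal F=-h_*$. These are real and simple, and there is exactly one, say $\xi_j'$, in each interval $(\xi_j,\xi_{j+1})$. This proves part 2.

In a fixed small disc about $\xi_j'$, the function $f_N$ is univalent for large $N$, and real on the real axis. The solution $\zeta_j$ of (4.1) in this disc therefore satisfies
$$\Im\zeta_j=\varepsilon\,\big(1/\mathcal F'(\xi_j')+o(1)\big). \tag{4.2}$$
Consider
$$\widetilde{\mathcal F}=h_*-\frac{1+h_*^2}{\mathcal F+h_*}.$$
This is the image of $\mathcal F$ under an automorphism of $\mathbf C_+$ fixing $i$. By (2.4), it has the same law as $\mathcal F$. Its poles are the $\xi_j'$, with weights $\mathcal E_j'=\pi(1+h_*^2)/\mathcal F'(\xi_j')$. Thus $\{(\xi_j',\mathcal E_j')\}$ is a sine process with independent exponential marks.

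By (4.2), the eigenvalue $\lambda$ with $\zeta(\lambda)=\zeta_j$ satisfies
$$2\Re\lambda+1=\frac{\sigma\,\Im\zeta_j}{\rho\sqrt N}=\frac{\sigma^2}{\pi\rho}\,\Im\Big(-\frac1{\phi_0}\Big)\,\big(\mathcal E_j'+o(1)\big).$$
By (3.2), $\Im(-1/\phi_0)=\kappa\,\Re\coth(\theta w)$, with $w=\pi\rho+iE/2+O(N^{-1})$. The function $\Re\coth(\theta w)$ is positive and harmonic for $\Re w>0$. By Harnack's inequality, dropping the error in $w$ changes it by a factor $1+o(1)$, uniformly in $\theta$. Since $\sigma\to1$, we conclude that $(2\Re\lambda+1)/\ell_N\to\mathcal E_j'$. $\square$

## 5. Proof of Theorem 3

We pass from local to global statements by integrating over the energy. Let $\Omega=\{0<|E|<2\}$, and let $\psi\ge0$ be continuous with compact support in $\Omega\times\mathbf R$. For any collection of at most $N$ points $(E_k,y_k)$, uniform continuity gives
$$\frac1N\sum_k\psi(E_k,y_k)=\int_\Omega\ \sum_{k:\ 0\le N\rho(E)(E_k-E)\le1}\psi(E,y_k)\ \rho(E)\,\mathrm dE+o(1), \tag{5.1}$$
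with an error that is uniform over the collection.

*The law of the real parts.* For fixed $p>1/2$, apply (5.1) to the points $(\Re z(\lambda),\sqrt N(2\Re\lambda+1))$. The second coordinate equals $\sigma\Im\zeta(\lambda)/\rho(E)$. At height $y$, the limiting process has intensity
$$K_p(iy,iy)=\int_\beta^{\beta+1}4\pi u\,e^{-4\pi uy}\,\mathrm du,$$
which is the probability density of $\mathcal E/4\pi\mathcal U$. By Theorem 1 and Fatou's lemma, the expectation of (5.1) has lower limit at least
$$\mathbf E\,\psi\Big(\mathcal X,\frac{\sigma\mathcal E}{4\pi\rho(\mathcal X)\mathcal U}\Big).$$
Both sides integrate $\psi$ against probability measures, so this inequality for all $\psi$ implies weak convergence. The case $p=1/2$ follows in the same way from Theorem 2(1). This proves part 2.

*Few empty gaps when $p_N\to1/2$.* Apply (5.1) with $y_k=0$, taking for $E_k$ the values $\mu_j/\sigma\sqrt N$ at the left endpoints of the occupied gaps. By Theorem 2(2) and Proposition 3.1, the number of terms in the inner sum converges in law to the number of sine points in $[0,1]$. That number has mean $1$. By Fatou's lemma, the expected number of occupied gaps is at least $(1-o(1))N$.

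*Many empty gaps otherwise.* Passing to a subsequence, assume that $p_N\to p>1/2$. In the joint limit of Theorem 1, let $n$ count the sine points in $(0,b)$, and let $n'$ count the points of the second process in $(0,b)\times(1,2)$.

The three-point function of $K_p$ is continuous. It is positive at distinct points, being the Gram determinant of three linearly independent exponentials. For small $b$, we therefore have
$$\mathbf E\,n'(n'-1)(n'-2)\ge cb^3 .$$
The correlation functions of the sine process vanish quadratically on the diagonal, so
$$\mathbf E\,(n+1)n(n-1)=\mathbf E\,n(n-1)(n-2)+3\,\mathbf E\,n(n-1)=O(b^4).$$
Hence there is a $b>0$ with $c_0:=\mathbf P(n'\ge n+2)>0$. Neither number depends on $E$.

The $\mu_j$ divide $\mathbf R$ into $N+1$ half-open cells. Call an eigenvalue $\lambda$ of $D$ *crowded* if $2\Im\lambda$ shares its cell with $2\Im\lambda'$ for another eigenvalue $\lambda'$. Let $Z$ be the number of crowded eigenvalues.

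Fix $E\in[1/2,1]$. By Theorem 1 and the pigeonhole principle, with probability at least $c_0-o(1)$ some crowded eigenvalue has $0<\Re\zeta(\lambda)<b$. For a given $D$, the set of $E\in[1/2,1]$ with this property has measure at most $CZ/N$. Fatou's lemma gives $\liminf\mathbf EZ/N>0$.

Finally, the $N$ eigenvalues of $D$ fill at most $N-Z/2$ cells. So at least $Z/2-1$ of the $N-1$ gaps are empty. $\square$

## 6. The local semicircle law

We write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if $\mathbf P(|\xi|>N^\epsilon\xi')\le N^{-k}$ for all $\epsilon,k>0$ and all large $N$. For a matrix, $R=O_\prec(\xi')$ means that $R_{\mathbf{xy}}:=\langle\mathbf x,R\mathbf y\rangle\prec\xi'$ uniformly in deterministic unit vectors $\mathbf x,\mathbf y$.

Let $V$ be an independent GUE matrix with $\mathbf E|V_{ab}|^2=1/N$. Put $t=N^{-3/4}$, and define
$$H_s=A+\sqrt{1-s}\,X+\sqrt s\,V\quad(0\le s\le t),\qquad H^\circ=A+\sqrt{1-t}\,X .$$
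We use the notation $G,m_N,F,f_N,g_N,x_j,w_j$ for each of these matrices, keeping $\mathbf q$ and $h$ fixed. For small $\tau>0$, let
$$\mathbf D=\{z:\ |\Re z|\le2-\tau,\ N^{-1+\tau}\le\Im z\le10\},\qquad \eta=\Im z,\qquad\Psi=(N\eta)^{-1/2}.$$

**Lemma 6.1.** *For each of the matrices $H_s$ and $H^\circ$, uniformly on $\mathbf D$,*
$$G=O_\prec(1),\qquad m_N-m_{sc}\prec\Psi,\qquad F-\frac{\phi(\omega(z))}{\Im\phi_0}\prec\Psi .$$
*In particular, for $z\in\mathbf D$ with $|z-E|\le3N^{-1/2}$,*
$$m_N(z)=m_0+O_\prec(\Psi),\qquad F(z)=h+i+O_\prec(\Psi). \tag{6.1}$$

By Lipschitz continuity, these bounds hold simultaneously in $z$.

The usual local laws do not apply directly, since $\|A\|$ and $|\mathbf q|^2$ can both be of order $\sqrt N$. We use the following result, which places no restriction on the mean.

**Theorem A** ([14, Lemma 1.4 and Theorem 1.5(i)]). *Let $B$ be a deterministic Hermitian matrix. Let $Y$ be Hermitian, with independent centered upper-triangular entries satisfying $\mathbf E|\sqrt NY_{ab}|^k\le C_k$ for all $k$. Put $G=(B+Y-z)^{-1}$, $\mathcal S(R)=\mathbf E[YRY]$ and*
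$$\Pi(R)=I+zR+\mathcal S(R)R-BR .$$
*The equation $\Pi(R_*)=0$ has a unique solution with $\Im R_*\ge0$. Suppose that $z\in\mathbf D$, $\|R_*\|=O(1)$, and $G-R_*=O_\prec(\Gamma)$ for a deterministic $\Gamma\in[N^{-1},N^{\tau/10}]$. Then*
$$\Pi(G)=O_\prec\bigg((1+\Gamma)^3\sqrt{\frac{\|\Im R_*\|+\Gamma+\eta}{N\eta}}\bigg).$$

*Proof of Lemma 6.1.* Let $Y$ be the random part of $H_s$ or $H^\circ$. Then
$$\mathcal S(R)=(1+O(t))\langle R\rangle I+O(N^{-1})R^\intercal, \tag{6.2}$$
with deterministic scalar coefficients. Let $B$ be $A$ or $A\pm\mathbf q\mathbf q^*$. By (3.1) and Weyl interlacing, $\langle\min(|B|,1)\rangle\le CN^{-1/2}\log N$. We first prove that, for all three choices of $B$,
$$(B+Y-z)^{-1}=(B-\omega(z))^{-1}+O_\prec(\Psi). \tag{6.3}$$

*Stability.* Let $R$ be a matrix such that $g=\langle R\rangle$ has $\Im g\ge0$, and put $\mathcal D=I+(z+g-B)R$. Work in an eigenbasis of $B$, with eigenvalues $b_k$. Suppose that $|R_{kk}|\le\Gamma$ and $|\mathcal D_{kk}|\le d\le1$ for all $k$, where $\Gamma\ge1$. The identity
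$$b_kR_{kk}=1+(z+g)R_{kk}-\mathcal D_{kk}$$
gives $|b_kR_{kk}|\le C\Gamma^2\min(|b_k|,1)$. Averaging the same identity over $k$ then bounds $1+zg+g^2$. This polynomial equals $(g-m_{sc})(g+\omega)$, and $\Im(g+\omega)\ge c$ on $\mathbf D$. We obtain
$$|g-m_{sc}|\le Cd+C\Gamma^2N^{-1/2}\log N. \tag{6.4}$$
Moreover, $\|(B-\omega)^{-1}\|\le C$, and
$$R-(B-\omega)^{-1}=(B-\omega)^{-1}\big((g-m_{sc})R-\mathcal D\big). \tag{6.5}$$

*The bound on $R_*$.* Take $R=R_*$ and $\Gamma=1+\|R_*\|$. By (6.2), $\|\mathcal D\|\le Ct\Gamma^2$. As long as $\Gamma\le\log N$, (6.4) and (6.5) give $\|R_*\|\le C$. The solution $R_*$ is continuous in $z$ and satisfies $\|R_*\|\le1/\eta$. Decreasing $\eta$ from $10$, we conclude that $\|R_*\|\le C$ throughout $\mathbf D$.

*Induction on the scale.* Suppose that $G=O_\prec(\Gamma)$ at $z$, with $1\le\Gamma\le N^{\tau/20}$. Theorem A gives $\Pi(G)=O_\prec(\Gamma^4\Psi)$. The Ward identity $|G\mathbf x|^2=\Im G_{\mathbf{xx}}/\eta$ gives $N^{-1}G^\intercal G=O_\prec(\Gamma\Psi^2)$. By (6.2), the matrix $\mathcal D$ associated with $R=G$ is therefore $O_\prec(\Gamma^4\Psi)$.

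Now (6.4) and (6.5) show that $G-(B-\omega)^{-1}=O_\prec(\Gamma^5\Psi)$, and hence $G=O_\prec(1)$. Repeating the argument with $\Gamma=1$ proves (6.3) and $m_N-m_{sc}\prec\Psi$ at $z$.

The hypothesis on $G$ is trivial for $\eta\ge1$. The function $\eta|G_{\mathbf{xx}}|$ is non-decreasing in $\eta$. By polarization, the conclusion at height $\eta$ thus implies the hypothesis down to height $N^{-\tau/20}\eta$. Finitely many such steps cover $\mathbf D$.

*The direction $\mathbf q$.* We recover $F$ by comparing the three choices of $B$. Let $R_0=(A-\omega)^{-1}$, $F_0=\langle\mathbf q,R_0\mathbf q\rangle$, $\mathbf x=R_0\mathbf q$ and $\mathbf y=R_0^*\mathbf q$. By (3.3), the numbers $\Im F_0$, $|1\pm F_0|$ and $|\mathbf x|^2=|\mathbf y|^2=\Im F_0/\Im\omega$ are bounded above and below by positive constants.

Subtract (6.3) for $B=A\pm\mathbf q\mathbf q^*$ from (6.3) for $B=A$, and test against $\mathbf x$ and $\mathbf y$. The Sherman–Morrison formula gives
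$$\frac{\alpha}{1\pm F}=\frac{\alpha_0}{1\pm F_0}+O_\prec(\Psi),\qquad \alpha=G_{\mathbf{xq}}G_{\mathbf{qy}},\quad\alpha_0=|\mathbf x|^2|\mathbf y|^2 .$$
Taking reciprocals, we find $(1\pm F)/\alpha=(1\pm F_0)/\alpha_0+O_\prec(\Psi)$. The sum of these two relations gives $\alpha=\alpha_0+O_\prec(\Psi)$. Their difference then gives $F=F_0+O_\prec(\Psi)$.

Finally, (6.1) follows from $|\phi'|\le\Im\phi/\Im\omega$, the bound (3.3), and $\Psi\ge cN^{-1/2}$. $\square$

We also need bounds at the scale of the eigenvalue spacing. The second of them is where the assumption $E\ne0$ enters.

**Lemma 6.2.** *Let $z=E+\zeta/N\rho$ and $z'=E+\zeta'/N\rho$, with $\zeta,\zeta'\in\mathbf C\setminus\mathbf R$ fixed. Let each of $\mathbf x,\mathbf y$ be either $\mathbf q$ or a deterministic unit vector. For the matrix $H_s$, we have $G_{\mathbf{xy}}(z)\prec1$. If $\mathbf x$ and $\mathbf y$ are real, then also*
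$$\sum_aG_{\mathbf xa}(z)\,G_{\mathbf ya}(z')\prec1+N\sqrt s. \tag{6.6}$$

*Proof.* By Lemma 6.1 and the monotonicity of $\eta|G_{\mathbf{xx}}|$, we have $G_{\mathbf{xx}}\prec1$ for $c/N\le\eta\le1$. Suppose that at least one of the vectors is a unit vector. Then $G_{\mathbf{xy}}\prec1$ at $\eta=1$ by the Ward identity. The first claim follows by integrating
$$|\partial_\eta G_{\mathbf{xy}}|\le(\Im G_{\mathbf{xx}}\,\Im G_{\mathbf{yy}})^{1/2}/\eta .$$

Since $A$ and $X$ are anti-symmetric, $\Delta:=H_s+H_s^\intercal=\sqrt s\,(V+V^\intercal)$ has norm $O_\prec(\sqrt s)$. We have the identity
$$(z+z')\,G(z)G(z')^\intercal=G(z)\,\Delta\,G(z')^\intercal-G(z)-G(z')^\intercal .$$
Take its $\mathbf{xy}$ entry. The bound (6.6) follows from $|z+z'|\ge|E|$, the first claim, and the Ward identity. $\square$

## 7. Proof of Proposition 3.1

The proof uses three lemmas. The first allows us to replace $H$ by $H_t=H^\circ+\sqrt t\,V$, which is no longer anti-symmetric.

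**Lemma 7.1.** *Let $\Phi$ be a smooth function, with bounded derivatives, of the values of $f_N$ and $g_N$ at finitely many fixed points of $\mathbf C_+$. Then $\mathbf E\Phi(H_t)-\mathbf E\Phi(H)\to0$.*

The second controls the scales just above the spacing, which Lemma 6.1 does not reach.

**Lemma 7.2.** *For the matrix $H$ and every sufficiently large fixed $Y$,*
$$\limsup_{N\to\infty}\mathbf E|g_N(iY)-i|^2\le C/Y^2 .$$

To state the third, we pass to an eigenbasis of $H^\circ$. In this basis, $H^\circ=\operatorname{diag}(d_a)$, and $V$ is again a GUE matrix independent of $H^\circ$. We choose the basis so that the coordinates $q_a$ of $\mathbf q$ are non-negative, and set $y_a=\pi\rho Nq_a^2$. Let $u_j$ be the eigenvectors of $H_t$, and put
$$\delta=10^{-3},\qquad\mathcal J=\{j:|x_j|\le\rho N^\delta\}.$$

**Lemma 7.3.** *With probability $1-o(1)$, for all $j,k\in\mathcal J$,*
$$\Big|\sum_ay_a\,u_j(a)\overline{u_k(a)}-\delta_{jk}\Big|\le N^{-7\delta},\qquad\max_a\,y_a|u_j(a)|^2\le N^{-7\delta}. \tag{7.1}$$

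For the eigenvalues we use the following result. It is written out in [16] for the real symmetric class, and the remark following it there gives the Hermitian case.

**Theorem B** ([16, Theorem 2.2]). *Let $H^\circ$ be a deterministic diagonal matrix with $\|H^\circ\|\le N^C$ and Stieltjes transform $m^\circ$. Suppose that $c\le\Im m^\circ(z)\le C$ for $|\Re z-E|\le L$ and $\eta_*\le\Im z\le10$. Assume that $\eta_*\ge N^{-1+c}$, $L\le N^{-c}$ and $\eta_*N^c\le t\le N^{-c}L^2$. Let $m_{fc}$ be the unique solution in $\mathbf C_+$ of $m_{fc}=m^\circ(z+tm_{fc})$. Then the correlation functions of $H^\circ+\sqrt t\,V$ at $E$, rescaled by the density $\pi^{-1}\Im m_{fc}(E+i0)$, converge to those of the sine process against smooth compactly supported test functions.*

*Proof of Proposition 3.1.* We work with $H_t$ until the last step.

*The eigenvalues.* By Lemma 6.1, with probability $1-o(1)$ the matrix $H^\circ$ satisfies the hypotheses of Theorem B with $\eta_*=N^{-9/10}$ and $L=N^{-1/4}$. By (6.1), for $0<\eta\le t$ the map $m\mapsto m^\circ(E+i\eta+tm)$ sends the disc $|m-m_0|\le N^{-1/10}$ into itself. Its fixed point $m_{fc}$ therefore lies in this disc, and the density in Theorem B is $\rho+o(1)$. The sine process is determined by its correlation functions, so $\sum\delta_{x_j}\Rightarrow\sum\delta_{\xi_j}$.

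*The weights.* Let $\Theta=\operatorname{diag}(\Theta_a)$, where the $\Theta_a$ are independent and uniform on the unit circle. Conjugation by $\Theta$ fixes $H^\circ$ and preserves the law of $V$. We may therefore replace $\mathbf q$ by $\Theta^*\mathbf q$ without changing the law of $(f_N,g_N)$. The weights become
$$w_j=\Big|\sum_a\sqrt{y_a}\,u_j(a)\,\Theta_a\Big|^2 .$$

Condition on $H^\circ$ and $V$, and assume (7.1). By Lindeberg's theorem, any fixed number of these sums with $j\in\mathcal J$ are asymptotically independent standard complex Gaussians. The convergence is uniform in the conditioning. Hence
$$(\nu_{f_N},\nu_{g_N})\Rightarrow\Big(\sum_j\mathcal E_j\delta_{\xi_j},\ \sum_j\delta_{\xi_j}\Big). \tag{7.2}$$
Let $C_{jk}$ denote the sum in (7.1). A direct computation gives
$$\mathbf E_\Theta\,w_j=C_{jj},\qquad \mathbf E_\Theta\,w_jw_k=C_{jj}C_{kk}+|C_{jk}|^2-\sum_ay_a^2|u_j(a)|^2|u_k(a)|^2 .$$
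It follows that
$$\mathbf E_\Theta(w_j-1)(w_k-1)=\delta_{jk}+O(N^{-7\delta}),\qquad j,k\in\mathcal J. \tag{7.3}$$

*Normalization.* By Lemmas 7.1 and 7.2, the sequence $g_N$ is normalized. We show that $f_N$ is as well. Put $Y_1=N^{\delta/2}$ and $Y_2=\rho N^\delta$. By (6.1), with probability $1-o(1)$ both $f_N$ and $g_N$ equal $i+o(1)$ at $iY_1$ and at $iY_2$. In particular, $\#\mathcal J\le CN^\delta$. For fixed $Y$,
$$(f_N-g_N)(iY)-(f_N-g_N)(iY_1)=\frac1\pi\sum_j(w_j-1)c_j,\qquad c_j=\frac1{x_j-iY}-\frac1{x_j-iY_1}.$$

For $j\notin\mathcal J$ we have $|c_j|\le2Y_1/(x_j^2+Y_2^2)$. These terms contribute at most
$$\frac{2Y_1}{Y_2}\,\Im(f_N+g_N)(iY_2)=o(1).$$
For the remaining terms, (7.3) and the bound on $\#\mathcal J$ give
$$\mathbf E_\Theta\Big|\sum_{j\in\mathcal J}(w_j-1)c_j\Big|^2\le2\sum_j|c_j|^2\le\frac{C\,\Im g_N(iY)}Y .$$
By Chebyshev's inequality, (2.2) for $g_N$ now implies (2.2) for $f_N$.

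*Conclusion.* By (7.2) and Lemma 2.1, the pair $(f_N,g_N)$ for $H_t$ converges to $(\mathcal F,\mathcal G)$, where $\nu_{\mathcal G}=\sum\delta_{\xi_j}$. By Lemma 7.1, the pair for $H$ has the same limiting finite-dimensional distributions. For Herglotz functions, this implies tightness and hence convergence. The proposition follows from the continuity of $g\mapsto\nu_g$. $\square$

## 8. Proof of Lemmas 7.1 and 7.2

The first proof is a Green function comparison in the sense of [9], in the continuous form used in [5]. Here the second moments of the two ensembles do not match, and the mismatch is controlled by (6.6). A similar gain from transposed resolvents is used for real non-Hermitian matrices in [7].

Let $\partial_{ab}$ be the complexified derivative with respect to the $(a,b)$ entry, so that
$$\partial_{ab}G_{\mathbf{xy}}=-G_{\mathbf xa}G_{b\mathbf y}.$$
We treat $\overline{F(z)}$ and $\overline{m_N(z)}$ as $F(\bar z)$ and $m_N(\bar z)$.

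By Lemma 6.2, every derivative of fixed order of the functions below is $O_\prec(1)$. By the resolvent identity, this remains true when a single $W_{ab}$ varies over a bounded interval. All these quantities are also bounded deterministically by a power of $N$, so the estimates pass to expectations.

For $a\neq b$ we have $\mathbf EX_{ab}X_{ba}=-\mathbf EX_{ab}^2=1/N$, and $X_{aa}=0$. Taylor's formula therefore gives, for each such function $\psi=\psi(H_s)$ and every $\epsilon>0$,
$$\mathbf E\,X_{ab}\psi=\frac{\sqrt{1-s}}N\,\mathbf E(\partial_{ba}-\partial_{ab})\psi+O(N^{-3/2+\epsilon}). \tag{8.1}$$

*Proof of Lemma 7.1.* Gaussian integration by parts gives $\mathbf EV_{ab}\psi=\sqrt s\,N^{-1}\mathbf E\,\partial_{ba}\psi$. Combining this with (8.1), we find
$$\frac{\mathrm d}{\mathrm ds}\mathbf E\Phi(H_s)=\frac1{2N}\sum_{a,b}\mathbf E\,\partial_{ab}^2\Phi+O(N^{1/2+\epsilon}).$$
Each argument of $\Phi$ is, up to constants, an average of entries $G_{\mathbf{xx}}(z)$ with $\mathbf x\in\{\mathbf q,\mathbf e_1,\dots,\mathbf e_N\}$. So $\partial_{ab}^2\Phi$ is a finite linear combination of averages of
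$$G_{\mathbf xa}(z)G_{\mathbf ya}(z')\,G_{b\mathbf x}(z)G_{b\mathbf y}(z')\qquad\text{and}\qquad G_{\mathbf xa}(z)G_{ba}(z)\,G_{b\mathbf x}(z).$$
The coefficients are bounded and do not depend on $a$ or $b$.

In both expressions, the sum over $a$ has the form (6.6). Hence $\sum_{a,b}\partial_{ab}^2\Phi\prec N^2\sqrt t$. Integrating over $0\le s\le t$, we obtain
$$|\mathbf E\Phi(H_t)-\mathbf E\Phi(H)|\le CN^\epsilon\big(Nt^{3/2}+N^{1/2}t\big)=O(N^{-1/8+\epsilon}).\qquad\square$$

*Proof of Lemma 7.2.* Let $s=0$, $\eta=Y/N\rho$ and $z=E+i\eta$. Set
$$\Lambda=1+zm_N+m_N^2=\langle AG\rangle+\langle XG\rangle+m_N^2 .$$
Expanding in an eigenbasis of $A$, we get $\langle AG\rangle\prec N^{-1/2}$ from (3.1) and Lemma 6.2. Apply (8.1) with $\psi=G_{ba}\overline\Lambda$ and sum over $a,b$. The term $m_N^2$ cancels, and we are left with
$$\mathbf E|\Lambda|^2=\frac1{N^2}\mathbf E\big[\operatorname{tr}(GG^\intercal)\,\overline\Lambda\,\big]-\frac1{N^3}\mathbf E\big[(\bar z+2\overline{m_N})\operatorname{tr}\big((G-G^\intercal)G^{*2}\big)\big]+o(1).$$

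By (6.6), $\operatorname{tr}GG^\intercal\prec N$, so the first term is $o(1)$. The second trace is bounded by $2\|G\|\operatorname{tr}GG^*\le2N\,\Im m_N/\eta^2$. As in Section 6, $|\Lambda|\ge c|m_N-m_{sc}|$. Thus
$$\mathbf E|m_N-m_{sc}|^2\le\frac C{Y^2}\big(1+\mathbf E|m_N-m_{sc}|^2\big)+o(1),$$
with $C$ independent of $Y$. For large $Y$, the expectation on the right can be absorbed into the left side. Since $m_{sc}(z)\to m_0$, the lemma follows. $\square$

## 9. Proof of Lemma 7.3

Estimates of this kind are usually derived from the eigenvector moment flow [3, 4, 5]. We give a direct argument. As in the treatment of regular graphs in [2], it combines delocalization with exchangeability of the coordinates. In our case the exchangeability is only approximate. It holds for coordinates whose eigenvalues $d_a$ are close.

*Proof.* We argue conditionally on $H^\circ$, outside an event of probability $o(1)$.

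*Blocks.* Divide the window $\mathcal W=[E-N^{-1/2},E+N^{-1/2}]$ into intervals of equal length $l$, with $l$ comparable to $N^{-9/10}$. A *block* $I$ is the set of indices $a$ for which $d_a$ lies in one of these intervals. Define
$$\chi_a=\frac1N\,\frac t{(d_a-E)^2+t^2}.$$
Since $l\le t$, the numbers $\chi_a$ are comparable within each block.

Consider the measures $N^{-1}\sum\delta_{d_a}$ and $N^{-1}\sum y_a\delta_{d_a}$. By (6.1), both have Stieltjes transforms with imaginary part $\pi\rho+O_\prec(\Psi)$ near $E$. Evaluating at $E+it$ and at $E+iN^{-1/2}$ gives
$$\sum_a(1+y_a)\chi_a\le C,\qquad\sum_{a:\,d_a\notin\mathcal W}(1+y_a)\chi_a\le CN^{-1/4}. \tag{9.1}$$

Now integrate the imaginary parts over one interval, at height $\eta_1=N^{-19/20}$. This computes $\pi$ times the mass of the interval, up to a boundary error $O(\eta_1\log N)$. The boundary error is bounded using (6.1) at dyadic heights between $\eta_1$ and $l$. Both masses are thus $\rho l\,(1+O_\prec(N^{-1/40}))$. For every block, it follows that
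$$\Big|\sum_{a\in I}(y_a-1)\Big|\le N^{-1/50}\,\#I,\qquad\sum_{a\in I}(1+y_a)\chi_a\le\frac{Cl}t\le CN^{-3/20}. \tag{9.2}$$

*Delocalization.* Let $\eta=N^{-1+\delta}$, $z=E+i\eta$, $G=(H_t-z)^{-1}$ and $P=\eta\,\Im G$. Then $0\le P\le I$. For $j\in\mathcal J$, the eigenvalue of $P$ on $u_j$ is at least $1/2$. Schur's formula reads
$$G_{aa}^{-1}=d_a-z+\sqrt t\,V_{aa}-t\,\langle v_a,G^{(a)}v_a\rangle .$$
Here $G^{(a)}$ is the resolvent of the minor, and $v_a$ is the $a$-th column of $V$ without its diagonal entry.

We have $|N^{-1}\operatorname{tr}G^{(a)}-m_N|\le C/N\eta$. Concentration of Gaussian quadratic forms and (6.1) for $H_t$ then give $\langle v_a,G^{(a)}v_a\rangle=m_0+O_\prec(N^{-\delta/2})$. The terms $\eta$ and $\sqrt t\,V_{aa}$ are smaller than $t$ by a power of $N$. Therefore $G_{aa}^{-1}=d_a-E-tm_0+o(t)$, and
$$P_{aa}\le CN^\delta\chi_a\qquad\text{for all }a. \tag{9.3}$$
This fails with probability smaller than any power of $N$. By Markov's inequality, we may assume that it fails with conditional probability at most $N^{-10}$, given $H^\circ$.

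For $j\in\mathcal J$, we have $|u_j(a)|^2\le2P_{aa}$. The second bound in (7.1) now follows from (9.1)–(9.3).

*Approximate exchangeability.* Put $K(a,b)=\mathbf E_V|P_{ab}|^2$. Since $|P_{ab}|^2\le P_{aa}P_{bb}$,
$$K(a,b)\le CN^{2\delta}\chi_a\chi_b+N^{-10}. \tag{9.4}$$

Let $a,a'$ belong to a block $I$, and let $b\notin I$. By permutation invariance of $V$, the number $K(a',b)$ equals $K(a,b)$ computed after interchanging $d_a$ and $d_{a'}$. The interchange shifts two diagonal entries of $H_t$ by at most $l$. These entries are independent Gaussians of variance $t/N$. The law of $H_t$ therefore changes in total variation by at most
$$Cl\sqrt{N/t}\le CN^{-1/40}.$$
Under both laws, $|P_{ab}|^2\le CN^{2\delta}\chi_a\chi_b$ outside an event of probability $N^{-10}$. Hence
$$|K(a,b)-K(a',b)|\le CN^{2\delta-1/40}\chi_a\chi_b+2N^{-10}. \tag{9.5}$$

*Summation.* Let $\mathring y_a=y_a-1$ if $d_a\in\mathcal W$, and $\mathring y_a=0$ otherwise. Set $Q=\operatorname{diag}(\mathring y_a)$. Then
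$$\frac14\,\mathbf E_V\sum_{j,k\in\mathcal J}|\langle u_j,Qu_k\rangle|^2\le\mathbf E_V\operatorname{tr}(PQPQ)=\sum_{a,b}\mathring y_a\,\mathring y_b\,K(a,b). \tag{9.6}$$

By (9.1), (9.2) and (9.4), the pairs $a,b$ in a common block contribute $O(N^{2\delta-3/20})$. For a block $I$ and $b\notin I$, fix $a'\in I$ and write
$$\sum_{a\in I}\mathring y_aK(a,b)=K(a',b)\sum_{a\in I}\mathring y_a+\sum_{a\in I}\mathring y_a\big(K(a,b)-K(a',b)\big).$$
By (9.2), (9.4) and (9.5), the absolute value of this expression is at most
$$CN^{2\delta-1/50}\,\chi_b\sum_{a\in I}(1+y_a)\chi_a+O(N^{-9}).$$
Multiply by $|\mathring y_b|$, sum over $b$ and $I$, and use (9.1). We find that (9.6) is $O(N^{2\delta-1/50})=O(N^{-18\delta})$. By Markov's inequality, with probability $1-o(1)$,
$$|\langle u_j,Qu_k\rangle|\le N^{-8\delta}\qquad\text{for all }j,k\in\mathcal J .$$

Finally, by orthonormality,
$$\sum_ay_a\,u_j(a)\overline{u_k(a)}-\delta_{jk}=\langle u_k,Qu_j\rangle+\sum_{a:\,d_a\notin\mathcal W}(y_a-1)\,u_j(a)\overline{u_k(a)} .$$
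The last sum is $O(N^{\delta-1/4})$ by (9.1) and (9.3). This proves the first bound in (7.1). $\square$

## References

[1] M. Aizenman, S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, *Probab. Theory Related Fields* 163 (2015).

[2] R. Bauerschmidt, A. Knowles, H.-T. Yau, Local semicircle law for random regular graphs, *Comm. Pure Appl. Math.* 70 (2017).

[3] L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble, *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020).

[4] P. Bourgade, J. Huang, H.-T. Yau, Eigenvector statistics of sparse random matrices, *Electron. J. Probab.* 22 (2017).

[5] P. Bourgade, H.-T. Yau, The eigenvector moment flow and local quantum unique ergodicity, *Comm. Math. Phys.* 350 (2017).

[6] A. Brauer, I. C. Gentry, On the characteristic roots of tournament matrices, *Bull. Amer. Math. Soc.* 74 (1968).

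[7] G. Cipolloni, L. Erdős, D. Schröder, Fluctuation around the circular law for random matrices with real entries, *Electron. J. Probab.* 26 (2021).

[8] G. Dubach, L. Erdős, Dynamics of a rank-one perturbation of a Hermitian matrix, arXiv:2108.13694.

[9] L. Erdős, H.-T. Yau, J. Yin, Bulk universality for generalized Wigner matrices, *Probab. Theory Related Fields* 154 (2012).

[10] P. J. Forrester, J. R. Ipsen, A generalisation of the relation between zeros of the complex Kac polynomial and eigenvalues of truncated unitary matrices, *Probab. Theory Related Fields* 175 (2019).

[11] Y. V. Fyodorov, B. A. Khoruzhenko, Systematic analytical approach to correlation functions of resonances in quantum chaotic scattering, *Phys. Rev. Lett.* 83 (1999).

[12] Y. V. Fyodorov, H.-J. Sommers, Random matrices close to Hermitian or unitary: overview of methods and results, *J. Phys. A* 36 (2003).

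[13] K. Guo, B. Mohar, Hermitian adjacency matrix of digraphs and mixed graphs, arXiv:1505.01321.

[14] Y. He, A. Knowles, R. Rosenthal, Isotropic self-consistent equations for mean-field random matrices, *Probab. Theory Related Fields* 171 (2018); arXiv:1611.05364.

[15] D. Kunisky, D. A. Spielman, X. Yu, Inference of rankings planted in random tournaments, arXiv:2407.16597.

[16] B. Landon, P. Sosoe, H.-T. Yau, Fixed energy universality of Dyson Brownian motion, *Adv. Math.* 346 (2019); arXiv:1609.09011.

[17] B. Mohar, Spectral distribution for biased orientations of random graphs, arXiv:2611.10862.

[18] S. O'Rourke, P. M. Wood, Spectra of nearly Hermitian random matrices, arXiv:1510.00039.

[19] P. Sosoe, U. Smilansky, On the spectrum of random anti-symmetric and tournament matrices, arXiv:1411.6914.

[20] K. Życzkowski, H.-J. Sommers, Truncations of random unitary matrices, *J. Phys. A* 33 (2000).
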